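\documentclass[12pt]{svproc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\prov}{\vdash_{\mathrm{IFOL}}}
\begin{document}
\title{Width of countermodels reflects exactly in games and automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine which countermodels of intuitionistic first-order logic correspond to a bounded number of variables in proof games and Arcadian automata. The bounds that Zielenkiewicz derived from the small model property fail as stated, so we allow variables to be identified. Then a sentence has a refuting strategy with $k$ classes of variables exactly when it has a presheaf countermodel with at most $k$ elements in each state, and exactly when an automaton with $k+1$ eigenvariables rejects it. Such countermodels can exist when finite Kripke countermodels do not. Deciding their existence is PSPACE-complete for $k=1$, EXPSPACE-complete for $k=2$ and 2-EXPTIME-complete for $k\geq3$.
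\end{abstract}

\section{Introduction}

Searching for a proof in intuitionistic first-order logic amounts to searching for a program with a given dependent type. Much of the cost of this search comes from eigenvariables \cite{SUZ,SUW}. They are explicit in the game of Urzyczyn \cite{U}, where Eros tries to prove a formula and Afrodite tries to refute it. They also form the working domain $V$ of an Arcadian automaton \cite{ZS}.

Zielenkiewicz \cite{Z} proposed to bound this resource by the size $s$ given by the small model property. His Theorem~1 states that Afrodite needs at most $s$ classes of maximal variables. His Theorem~2 states that the automaton needs only $|V|\leq(fs^v)^2$, for a formula with $f$ subformulas and $v$ variables. Neither statement holds as printed (Propositions~\ref{prop:false1} and~\ref{prop:false2}), so an improvement has to amend the notions involved. Following a suggestion in the conclusion of \cite{Z}, we let variables be identified.

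After this change we can weaken the hypothesis until it becomes necessary as well as sufficient. The relevant parameter is the \emph{width} of a countermodel, the largest number of elements in one state, where passing to a later state may identify elements.
\begin{itemize}
\item Theorem~\ref{thm:games} shows that the least width equals the least number of classes of variables that Afrodite needs. In particular a small strategy yields a finite countermodel, a direction absent from \cite{Z}. If Afrodite concedes facts instead of identifying variables, the width is within $v$ of the least number of maximal variables. The theorem covers the one-variable and the positive sentences, two classes that lack finite Kripke countermodels.
\item Theorem~\ref{thm:automata} shows that the automaton, extended with a merging step, detects countermodels of width $k$ using $k+1$ variables. Under the small model property this gives $|V|\leq s$ in place of $(fs^v)^2$.
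\item Theorem~\ref{thm:complexity} gives the exact complexity of the problem for every $k$.
\item Theorem~\ref{thm:unchanged} treats the automaton without merging. If all positions of some accepting run are equivalent to positions with $k$ variables, then $|V|$ can be bounded exponentially in $fk^v$, and no polynomial bound is possible.
\end{itemize}

Several tools come from earlier work. Presheaf models were applied to intermediate logics by Ghilardi \cite{Gh}. Reusing old variables as witnesses is the device of Boolos \cite{Bo} for classical finite satisfiability. Our model construction combines consistency properties \cite{Fi} with cores \cite{HN}, and its states resemble the existentially closed structures of positive logic \cite{BP}. The invariant in Lemma~\ref{lem:inv} is essentially that of \cite{Z}. Coding bit strings by tuples of variables follows \cite{SUZ}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:games} deals with strategies and Section~\ref{sec:automata} with automata.

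\section{Preliminaries}\label{sec:prelim}

Formulas are built from atoms and $\bot$ with $\land,\lor,\to,\forall,\exists$. There are no function symbols, constants or equality, and predicates have arbitrary arities. We write $\Gamma\prov\tau$ for provability in the usual natural deduction system \cite{SU}.

Fix a sentence $\varphi$. Let $f$ be the number of occurrences of its subformulas. Let $v$ be the largest number of free variables of a subformula, or $1$ if that number is $0$. Put
\[ \mu_k=f\cdot k^v \qquad (k\geq1). \]
Let $V$ be a nonempty finite set of variables that do not occur in $\varphi$. An \emph{instance over $V$} is a subformula of $\varphi$ with its free variables replaced by members of $V$. There are at most $\mu_{|V|}$ of them. A \emph{position} is a triple $P=(V,\Gamma,\tau)$, where the \emph{assumptions} in $\Gamma$ and the \emph{goal} $\tau$ are instances over $V$. It is \emph{final} if $\tau\in\Gamma$ or $\bot\in\Gamma$. The initial position is $P_0=(\{x_0\},\emptyset,\varphi)$.

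\subsection{Models}

A (presheaf) \emph{model} has a set of states and a structure with a nonempty domain $A_c$ for each state $c$. For each pair of states it has a set of homomorphisms between their structures, called \emph{arrows} $c\to d$. Identities are arrows, and arrows are closed under composition. Atoms, $\bot$, $\land$, $\lor$ and $\exists$ are evaluated in the current state, and
\[
\begin{array}{lcl}
c,\rho\models\beta\to\gamma &\text{ iff }& d,h\rho\models\beta\text{ implies }d,h\rho\models\gamma,\text{ for all arrows }h:c\to d,\\
c,\rho\models\forall x\,\beta &\text{ iff }& d,(h\rho)[x\mapsto e]\models\beta\text{ for all arrows }h:c\to d\text{ and }e\in A_d.
\end{array}
\]
By induction on formulas, satisfaction \emph{persists} along arrows: $c,\rho\models\beta$ implies $d,h\rho\models\beta$. The rules of natural deduction are therefore sound. Kripke models are the models whose arrows are inclusions along a partial order, and every unprovable sentence has a Kripke countermodel \cite{SU}. A pair $(c,\rho)$ \emph{refutes} $(V,\Gamma,\tau)$ if it satisfies $\Gamma$ and does not satisfy $\tau$.

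\subsection{The small model property and the small width property}

The \emph{size} of a Kripke model is the number of its states plus the number of its elements. A class $X$ of sentences has the \emph{small model property} if there is a computable $s_X\geq2$ such that every unprovable $\varphi\in X$ has a Kripke countermodel of size at most $s_X(\varphi)$. In \cite{Z} this is worded for satisfiability and applied to countermodels. Our two counterexamples work under either reading.

\begin{definition}[width]
The \emph{width} of a model is $\sup_c|A_c|$. We write $\wid(\varphi)$ for the least finite width of a countermodel of $\varphi$, or $\infty$ if there is none. A class has the \emph{small width property} if $\wid$ is bounded by a computable function on its unprovable members.
\end{definition}

The small model property gives $\wid(\varphi)\leq s_X(\varphi)-1$ for unprovable $\varphi\in X$. There is no converse. The familiar sentence
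\[ \delta=\neg\neg\forall x\,(U(x)\lor\neg U(x)) \]
holds in every finite Kripke model, since each state lies below a maximal one and maximal states are classical. Now take one state with domain $\{0,1\}$ and $U=\{0\}$, whose arrows are the identity and the constant map $0$. Both $U(1)$ and $\neg U(1)$ fail, so $\delta$ fails and $\wid(\delta)\leq2$.

\section{Width and small Afrodite strategies}\label{sec:games}

We first recall the game and define small strategies. Then we show how to build a countermodel from one.

\subsection{Games and better variables}

\paragraph{Games.}
In each round Eros picks a move from Fig.~\ref{fig:moves} and Afrodite picks one of its outcomes. A variable $y$ that appears in the move is added to $V$. These are the rules of \cite{U,Z}, with the choice of a disjunct of the goal made a separate move. A \emph{strategy} of Afrodite is a tree of nonfinal positions with root $P_0$ in which each node has, for each move, a child that is an outcome of that move.

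\begin{figure}[htb]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
(a1)& $\beta\to\gamma\in\Gamma$ & $\Gamma,\gamma\vdash\tau$ \ or \ $\Gamma\vdash\beta$\\
(a2)& $\beta\lor\gamma\in\Gamma$ & $\Gamma,\beta\vdash\tau$ \ or \ $\Gamma,\gamma\vdash\tau$\\
(a3)& $\beta\land\gamma\in\Gamma$ & $\Gamma,\beta,\gamma\vdash\tau$\\
(a4)& $\forall x\,\beta\in\Gamma$ & $\Gamma,\beta[x:=y]\vdash\tau$, Eros names $y$\\
(a5)& $\exists x\,\beta\in\Gamma$ & $\Gamma,\beta[x:=y]\vdash\tau$, $y$ fresh\\
(b1)& $\tau=\beta\to\gamma$ & $\Gamma,\beta\vdash\gamma$\\
(b2)& $\tau=\beta\land\gamma$ & $\Gamma\vdash\beta$ \ or \ $\Gamma\vdash\gamma$\\
(b3)& $\tau=\beta_1\lor\beta_2$ & $\Gamma\vdash\beta_i$, Eros names $i$\\
(b4)& $\tau=\forall x\,\beta$ & $\Gamma\vdash\beta[x:=y]$, $y$ fresh\\
(b5)& $\tau=\exists x\,\beta$ & $\Gamma\vdash\beta[x:=y]$, Eros names $y$
\end{tabular}
\caption{Moves at $(V,\Gamma,\tau)$ and their outcomes.}\label{fig:moves}
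\end{figure}

\begin{lemma}\label{lem:inv}
Let $(c,\rho)$ refute $P$. Then $P$ is not final, and every move at $P$ has an outcome refuted by some $(d,\rho')$, where $\rho'$ extends $h\rho$ for an arrow $h:c\to d$.
\end{lemma}
\begin{proof}
The first claim is clear. In (b1) and (b4) the failure of the goal supplies the arrow and the value of the fresh variable, and the assumptions persist. In the other moves we take the identity. In (a1) we choose the first outcome if $\gamma$ holds; otherwise $\beta$ fails and we choose the second. We choose a true disjunct in (a2), a witness in (a5) and a false conjunct in (b2). A new variable named by Eros gets any value.\qed
\end{proof}

\paragraph{Ordering of variables.}
As in \cite{Z}, we write $x\preceq_\Gamma y$ if $\Gamma\prov\sigma$ implies $\Gamma\prov\sigma[x:=y]$ for every formula $\sigma$. Theorem~1 of \cite{Z} claims a strategy with at most $s_X(\varphi)$ classes of $\preceq$-maximal variables. The following proposition refutes this for $X=\{\varphi\}$.

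\begin{proposition}\label{prop:false1}
The sentence $\varphi=\neg\forall x\exists y\,R(x,y)$ has a model and a countermodel of size $2$. For every $n$, each strategy for $\varphi$ contains a position with $n$ variables none of which is below any other variable.
\end{proposition}
\begin{proof}
Take one state and one element, with $R$ empty or full. In the game Eros plays (b1) and then alternates (a4) and (a5), so Afrodite never has a choice. He reaches the assumptions
\[ \Gamma=\{\forall x\exists y\,R(x,y)\}\cup\{\exists y\,R(x_i,y),\ R(x_i,x_{i+1}) : i<n\}. \]
They hold in $\mathbb N$ with the successor relation, when $x_i$ denotes $i$ and all other variables denote $0$. For $1\leq i\leq n$ and $y\neq x_i$, the set $\Gamma$ thus proves $R(x_{i-1},x_i)$ but not $R(x_{i-1},y)$.\qed
\end{proof}

\paragraph{Small strategies.}
We give two amended definitions. The first leaves the game unchanged. For an equivalence $E$ on the variables of $P$, let $P/E$ be the position obtained by identifying equivalent variables.

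\begin{definition}[small strategy]
A strategy is \emph{$k$-small} if each node $P$ can be given an equivalence $E$ with at most $k$ classes, so that $P/E$ is not final and equivalent variables remain equivalent in the children. It is \emph{stable} $k$-small if, in addition, inequivalent variables remain inequivalent.
\end{definition}

The second keeps the relation $\preceq$ and lets Afrodite concede facts.

\begin{definition}[generous strategy]
In a \emph{generous} strategy Afrodite enlarges the assumptions before every move of Eros. The enlarged set consists of instances over $V$ and contains every instance over $V$ that it proves. The nodes are the enlarged positions, and none may be final. The strategy has \emph{at most $k$ maximal variables} if at each node there is $D\subseteq V$ with $|D|\leq k$ such that every $x\in V$ satisfies $x\preceq_\Gamma y$ for some $y\in D$.
\end{definition}

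When $\preceq_\Gamma$ is transitive, the least such $|D|$ is the number of classes of maximal variables in $V$. We use the set $D$ because transitivity can fail, for example when $\Gamma=\{R(x,y),R(y,y),R(x,z),R(y,z),R(z,z)\}$.

\paragraph{Maps.}
A \emph{map} $h:(V,\Gamma,\tau)\to(V',\Gamma',\tau')$ is a function $h:V\to V'$ with $h\Gamma\subseteq\Gamma'$ and $h\tau=\tau'$. Two positions are \emph{equivalent} if each maps to the other. If $e$ maps $P$ to itself, then $P$ is equivalent to its image $(eV,e\Gamma,\tau)$.

For a set $W$ of positions, let $\dn W$ be the set of positions that map to a member of $W$. We call $W$ \emph{safe} if no member is final and every move at a member has an outcome in $\dn W$.

\begin{lemma}\label{lem:lift}
If $W$ is safe, then so is $\dn W$. To check that a set is safe it suffices to consider moves in which Eros names no new variable.
\end{lemma}
\begin{proof}
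Let $h:P\to P'$. If $P$ is final, so is $P'$. Every move at $P$ has an image at $P'$, obtained by applying $h$ to the formula and to the named variable. If that variable is new, we first extend $h$ by sending it anywhere in $V'$. Each outcome at $P$ maps to the corresponding outcome at $P'$, with a fresh variable sent to the fresh variable. This gives the first claim. The second follows by taking the identity for $h$.\qed
\end{proof}

\subsection{Construction of the model}

A strategy may go on creating and identifying variables forever, so its positions need not settle down to states of a model. We obtain the states from positions that are maximal with respect to maps.

\begin{proposition}\label{prop:model}
Let $W\neq\emptyset$ be safe, and let each of its members map to a position in $\dn W$ with at most $k$ variables. Then every position in $\dn W$ is refuted in a model of width at most $k$ with at most $2^{\mu_k+1}$ states.
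\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lift} we may assume $W=\dn W$. Let $W_k$ be the finite set of members of $W$ whose set of variables is $\{x_1,\ldots,x_m\}$ for some $m\leq k$. Call $Q\in W_k$ \emph{saturated} if for every map $g:Q\to Q'$ with $Q'\in W$ there is a map $r:Q'\to Q$ such that $rg$ is the identity. A \emph{state} is a pair $(V,\Gamma)$ such that $(V,\Gamma,\tau)$ is saturated for some $\tau$.

\emph{Step 1: every $P\in W$ maps to a saturated position.}
Among the members of $W_k$ to which $P$ maps, choose $Q$ maximal in the preorder given by maps, with the fewest variables in its equivalence class. Let $g:Q\to Q'\in W$. The position $Q'$ maps to a member of $W_k$, which by maximality maps back to $Q$. So there is a map $r_0:Q'\to Q$. The map $e=r_0g$ is onto, since otherwise its image would be an equivalent position with fewer variables. Hence $e^j$ is the identity for some $j\geq1$, and we take $r=e^{j-1}r_0$.

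\emph{Step 2: every state $(V,\Gamma)$ has the following properties.} The set $\Gamma$ does not contain $\bot$. It contains both parts of each of its conjunctions and some part of each of its disjunctions. It contains $\beta[x:=y]$ for all $y\in V$ if $\forall x\,\beta\in\Gamma$, and for some $y\in V$ if $\exists x\,\beta\in\Gamma$. If $\beta\to\gamma\in\Gamma$, then $\gamma\in\Gamma$ or $(V,\Gamma,\beta)\in W$.

Indeed, let $Q=(V,\Gamma,\tau)$ be saturated. It is not final, and each of the moves (a1)--(a5) has an outcome $Q'\in W$. Unless $Q'$ is the second outcome of (a1), the inclusion is a map $Q\to Q'$. Saturation then gives a map $Q'\to Q$ that is the identity on $V$, and it sends the new assumptions into $\Gamma$.

\emph{Step 3: the model.} The state $c=(V,\Gamma)$ has domain $V$, and its true atoms are those in $\Gamma$. The arrows to $(V',\Gamma')$ are all $h:V\to V'$ with $h\Gamma\subseteq\Gamma'$. There are at most $\sum_{m\leq k}2^{\mu_m}\leq2^{\mu_k+1}$ states. We let each variable denote itself and prove, for all states together and by induction on the instance $\psi$, that
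\[ \psi\in\Gamma\ \Rightarrow\ c\models\psi, \qquad\qquad (V,\Gamma,\psi)\in W\ \Rightarrow\ c\not\models\psi. \]
For atoms and $\bot$ we use that members of $W$ are not final.

For the first implication, the cases $\land,\lor,\exists$ follow from Step~2. Suppose $\psi$ is an implication or a universal formula, and $h:c\to d$ is an arrow. Then $h\psi$ is an assumption of $d$, so Step~2 and the induction hypothesis at $d$ give the required condition.

For the second implication, the cases $\land,\lor,\exists$ follow from safety for (b2), (b3) and (b5). If $\psi=\beta\to\gamma$, then $(V,\Gamma\cup\{\beta\},\gamma)\in W$. By Step~1 this position maps, by some $h$, to a saturated position with state $d$. Then $h$ is an arrow $c\to d$, and by induction $h\beta$ holds and $h\gamma$ fails at $d$. If $\psi=\forall x\,\beta$, we apply Step~1 to the outcome of (b4). The restriction of $h$ to $V$ is an arrow, and the image of the fresh variable is a counterexample.

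Finally, any $P\in W$ maps to a saturated position, and this map is a valuation that refutes $P$.\qed
\end{proof}

We can now compare the two kinds of strategies with countermodels.

\begin{theorem}\label{thm:games}
Let $\varphi$ be a sentence and $k\geq1$.
\begin{enumerate}
\item Afrodite has a $k$-small strategy iff $\wid(\varphi)\leq k$. In that case $\varphi$ has a countermodel of width at most $k$ with at most $2^{\mu_k+1}$ states.
\item She has a stable $k$-small strategy iff $\varphi$ has a finite Kripke countermodel with at most $k$ elements.
\item If $\wid(\varphi)\leq k$, she has a generous strategy with at most $k$ maximal variables. If she has such a strategy, then $\wid(\varphi)\leq k+v$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{From models to strategies.} In a countermodel of width at most $k$, Afrodite maintains a refuting pair $(c,\rho)$ by Lemma~\ref{lem:inv}. Let $E$ be the kernel of $\rho$. It has at most $k$ classes, and equivalent variables remain equivalent. The position $P/E$ is refuted, so it is not final. In a Kripke model the arrows are injective, so the strategy is stable.

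For a generous strategy she enlarges $\Gamma$ to the set of all instances over $V$ satisfied by $(c,\rho)$. By soundness this set is closed as required. If $\rho(x)=\rho(y)$, then $\Gamma[x:=y]\subseteq\Gamma$, and substitution in proofs gives $x\preceq_\Gamma y$. So we put one variable from each class of $E$ into $D$.

\emph{Converse in 1.} Let $W$ consist of the positions $P/E$ for the nodes of a $k$-small strategy. A move at $P/E$ that names no new variable is the image of a move at $P$. Let $P'$ be the child for that move, with equivalence $E'$. The corresponding outcome at $P/E$ maps to $P'/E'$, because $E\subseteq E'$. Thus $W$ is safe, and Proposition~\ref{prop:model} applies.

\emph{Converse in 2.} Along each branch name the classes $x_1,x_2,\ldots$ in order of appearance. By stability the names never change. Let $W$ consist of the positions $P/E$ and of those obtained from them by deleting assumptions and unused variables. As above, a move at a member of $W$ that names no new variable has an outcome that lies in $W$, once its fresh variable is replaced by a suitable one of $x_1,\ldots,x_k$.

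We repeat the proof of Proposition~\ref{prop:model} with inclusions as the only maps and arrows. Here we call a member of $W$ saturated if it is maximal under inclusion among the members with the same goal. Step~1 holds because $W$ is finite, Step~2 holds by maximality, and Step~3 is unchanged. The result is a finite Kripke countermodel with elements among $x_1,\ldots,x_k$.

\emph{Converse in 3.} The nodes of a generous strategy form a safe set, and $P_0$ maps to the root. At a node $(V,\Gamma,\tau)$, the relation $x\preceq_\Gamma y$ implies $\Gamma[x:=y]\subseteq\Gamma$, since $\Gamma$ contains the instances it proves. So for each $x\notin D\cup\FV(\tau)$ some substitution $[x:=y]$ with $y\in D$ maps the node to itself. The composite of these substitutions has its image in $D\cup\FV(\tau)$. Hence the node is equivalent to a position with at most $k+v$ variables, and Proposition~\ref{prop:model} applies.\qed
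\end{proof}

\subsection{Classes with small strategies}

A sentence is \emph{one-variable} if $v=1$. It is \emph{positive} if $\forall$ occurs only positively and $\exists$ only negatively. Both classes contain $\delta$, so neither has the small model property. Their decidability is known \cite{On,Mi}; our point is that Theorem~\ref{thm:games} reaches them. The trees of eigenvariables below appear in \cite{SUW}, and folding such trees is the method of \cite{NO}.

\begin{proposition}
The one-variable sentences and the positive sentences have the small width property.
\end{proposition}
\begin{proof}
Let $\varphi$ be unprovable. Let $W$ be the set of positions that are reachable from $P_0$ by moves and are refuted in some model. It contains $P_0$ and is safe by Lemma~\ref{lem:inv}. By Proposition~\ref{prop:model} it suffices to show that each member is equivalent to a position with a computably bounded number of variables.

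If $v=1$, the type of a variable $x$ is the set of subformulas whose instance at $x$ is an assumption. We send each variable outside the goal to a fixed variable of the same type. This maps the position to itself, and the image has at most $2^f+1$ variables.

Let $\varphi$ be positive, of quantifier depth $m$. Assumptions come from negative occurrences and goals from positive ones, so (a4) and (b5) are never played. We arrange the variables in a tree of height at most $m$ with root $x_0$. Each assumption, and the goal, is attached to a node. It is an occurrence in the scope of $j$ quantifiers, instantiated by the $j$ variables on the path from the root (excluded) to that node. The moves (a5) and (b4) add a child of the node of the formula played, and the other moves attach formulas to that node itself.

Label each node with the set of occurrences attached to it. If two siblings have isomorphic labelled subtrees, neither subtree carries the goal, since only one positive occurrence is attached in the whole tree. Folding one subtree onto the other then maps the position to itself. We repeat this while possible. The number of trees of height at most $j$ with no such siblings is at most $\ell_j$, where $\ell_0=2^f$ and $\ell_{j+1}=2^{f+\ell_j}$. So at most $(\ell_m+1)^m$ variables remain.\qed
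\end{proof}

\section{Width and the Arcadian automata}\label{sec:automata}

We first show that the size of countermodels cannot bound the working domain of the usual automaton. Then we add a merging step, and finally we study the length of runs.

\subsection{Arcadian automata}

The automaton $\Aut_\varphi$ of \cite{ZS} stores assumptions, a goal and a working domain $V$, and its instructions apply the rules of natural deduction backwards. We describe it at the level of rules, so that its configurations are positions, starting from $P_0$.

In one step it existentially chooses a rule that has the current position as its conclusion and instances over $V$ in its premises. It then universally chooses a premise. The variable used in $(\forall E)$ or $(\exists I)$ belongs to $V$. The fresh eigenvariable of $(\forall I)$ or $(\exists E)$ is added to $V$ in the premise that uses it. An \emph{accepting run} is a finite tree of such steps with the axiom rule at its leaves. The automaton accepts iff $\varphi$ is provable \cite{ZS}.

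\begin{proposition}\label{prop:false2}
There is no computable function $b$ such that every provable $\varphi$ has an accepting run of $\Aut_\varphi$ with $|V|\leq b(\varphi)$ throughout.
\end{proposition}
\begin{proof}
Up to renaming, only finitely many configurations satisfy $|V|\leq b(\varphi)$. We could therefore decide whether such a run exists, and so decide intuitionistic first-order provability. That problem is undecidable \cite{SU}.\qed
\end{proof}

The class of all provable sentences has the small model property with $s_X=2$. It is also effective in the sense of \cite{Z}, since every model satisfies all its members. So Proposition~\ref{prop:false2} refutes Theorem~2 of \cite{Z}, and any other computable bound under the same hypotheses.

\subsection{Merging variables in Arcadian automata}

The automaton $\Aut^k_\varphi$ behaves like $\Aut_\varphi$ while $|V|\leq k$. When $|V|>k$ it must \emph{merge}: it universally chooses distinct $x,y\in V$, replaces $x$ by $y$ everywhere and removes $x$ from $V$.

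\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item If $P$ maps to $P'$ and $\Aut^k_\varphi$ accepts from $P$, then it accepts from $P'$. The same holds for $\Aut_\varphi$, with no increase in the height of the run.
\item If $\Aut^k_\varphi$ accepts from $(V,\Gamma,\gamma)$ and from $(V,\Gamma\cup\{\gamma\},\tau)$, then it accepts from $(V,\Gamma,\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We use induction on the run from $P$. Every result of merging in $P'$ still receives a map from $P$, so we may assume that $P'$ has at most $k$ variables. Let $h:P\to P'$. If the run starts by merging, then $P$ has more than $k$ variables and $h$ identifies two of them. So one of the successors of $P$ maps to $P'$, and the induction hypothesis applies. If the run starts with a rule, we apply its image under $h$ at $P'$. Each premise at $P$ maps to the corresponding premise at $P'$. For $\Aut_\varphi$ only this last case occurs.

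2. We use induction on the second run. If it is an axiom, then $\tau\in\Gamma$ or $\tau=\gamma$, and we are done. Otherwise each successor has the form $(V',\Gamma'\cup\{g\gamma\},\tau')$. Here $g$ is an inclusion or a merge, $g\Gamma\subseteq\Gamma'$, and $(V',\Gamma',\tau')$ is the corresponding successor of $(V,\Gamma,\tau)$. By part~1 the automaton accepts from $(V',\Gamma',g\gamma)$. By induction it accepts from $(V',\Gamma',\tau')$.\qed
\end{proof}

\begin{theorem}\label{thm:automata}
Let $\varphi$ be a sentence and $k\geq1$. All runs of $\Aut^k_\varphi$ from $P_0$ satisfy $|V|\leq k+1$, and $\Aut^k_\varphi$ accepts iff $\wid(\varphi)>k$. In particular, let $X$ have the small model property, $\varphi\in X$ and $k=s_X(\varphi)-1$. Then $\Aut^k_\varphi$ accepts iff $\varphi$ is provable, and it uses at most $s_X(\varphi)$ variables.
\end{theorem}
\begin{proof}
A rule adds at most one variable, which gives the bound.

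Suppose a model of width at most $k$ refutes $P_0$. If a position is refuted in it, then by soundness so is some premise of any rule applied there. If the position has $k+1$ variables, two of them have the same value, so some merge is refuted. An accepting run would thus have an infinite branch, which is impossible.

Conversely, let $W$ be the set of positions from which $\Aut^k_\varphi$ does not accept, and suppose $P_0\in W$. By repeated merging, every member of $W$ maps to a member with at most $k$ variables. We show that the members with at most $k$ variables form a safe set. Proposition~\ref{prop:model} then gives $\wid(\varphi)\leq k$.

Let $P$ have at most $k$ variables. If $P$ is final, it is accepted by the axiom rule and $(\bot E)$. Suppose that all outcomes of some move at $P$, naming no new variable, are accepted. We need to see that $P$ is accepted. For (b1)--(b5) we use the introduction rules. For (a2) and (a5) we use $(\lor E)$ and $(\exists E)$ with an axiom as the major premise. For (a1), (a3) and (a4), an elimination rule shows that each added assumption is accepted as a goal from $\Gamma$; in (a1) the second outcome is the minor premise. Lemma~\ref{lem:cut} then removes the added assumptions.

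The last claim holds because $\wid(\varphi)=\infty$ for provable $\varphi$.\qed
\end{proof}

\subsection{Long runs}

Three elements suffice to simulate a long computation. One holds the old contents of a tape, one receives the new contents, and the third absorbs the tapes that are no longer needed.

\paragraph{Queue machines.}
A \emph{queue machine} $M$ has finite sets $Q$ of states and $\Sigma$ of letters, and a finite set of instructions $(q,\sigma,J)$ with $J\subseteq Q\times\Sigma$. Such an instruction applies to a configuration $(q,\sigma u)$ and gives the successors $(q',u\sigma')$ for $(q',\sigma')\in J$. The \emph{accepting} configurations form the least set that contains a configuration whenever it contains all its successors under some applicable instruction. Given $n\geq2$ in unary, put $N=2^n$. The machine starts from $(q_0,\square^N)$, where $\square$ is the blank.

A queue machine simulates a step of an alternating Turing machine by one rotation of the queue. It marks the end of the tape and the head, and it guesses and then checks the cell to which the head moves left. The input is written during the first rotation. By \cite{CKS}, alternating exponential space equals 2-EXPTIME and alternating exponential time equals EXPSPACE. So acceptance is 2-EXPTIME-hard. It is EXPSPACE-hard for machines all of whose computations have fewer than $N^2/2$ steps.

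\paragraph{The sentence.}
We use predicates $S_\sigma$ of arity $n+1$ and $G_q$ of arity $2n+3$. Let $[i]_x$ be the $n$-digit binary expansion of $i$, written with the variable $t$ for $0$ and $x$ for $1$. For $0\leq j,j'<n$ define tuples of length $n$ by
\[ \bar p=\bar y\,t\,a^j,\quad \bar p^+=\bar y\,a\,t^j,\qquad \bar r=\bar y'\,t\,b^{j'},\quad \bar r^+=\bar y'\,b\,t^{j'}, \]
where $\bar y,\bar y'$ consist of further distinct variables. Let $\Pi$ be the conjunction, over all instructions $(q,\sigma,J)$ and all $j,j'$, of the universal closures of the \emph{clauses}
\begin{gather}
\Big(S_\sigma(a,\bar p)\land\bigwedge_{(q',\sigma')\in J}\big(S_{\sigma'}(b,\bar r)\to G_{q'}(t,a,b,\bar p^+,\bar r^+)\big)\Big)\notag\\
\to G_q(t,a,b,\bar p,\bar r),\label{eq:step}\\
\Big(S_\sigma(a,a^n)\land\bigwedge_{(q',\sigma')\in J}\forall z\,\big(S_{\sigma'}(b,b^n)\to G_{q'}(t,b,z,t^n,t^n)\big)\Big)\notag\\
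\to G_q(t,a,b,a^n,b^n).\label{eq:turn}
\end{gather}
For $\Sigma=\{\sigma_1,\ldots,\sigma_m\}$, let $\varphi_{M,n}$ be
\begin{multline*}
\Pi\to\forall t\,a\,b\,\big((\forall\bar y\,S_\square(a,\bar y))\to S_{\sigma_1}(t,t^n)\to\cdots\to S_{\sigma_m}(t,t^n)\\
\to G_{q_0}(t,a,b,t^n,t^n)\big).
\end{multline*}
The hypotheses $S_\sigma(t,t^n)$ will matter only in Theorem~\ref{thm:unchanged}.

\begin{proposition}\label{prop:machine}
If $M$ accepts, then $\varphi_{M,n}$ is provable. Otherwise $\wid(\varphi_{M,n})\leq3$.
\end{proposition}
\begin{proof}
A \emph{record} is a triple $(q,u,u')$ of a state and two words with $|u|=N$ and $|u'|=i<N$. It stands for the configuration $(q,u_i\cdots u_{N-1}u')$. Its successor for $(q',\sigma')$ is $(q',u,u'\sigma')$ if $i<N-1$, and $(q',u'\sigma',\varepsilon)$ if $i=N-1$. The initial record is $(q_0,\square^N,\varepsilon)$.

Consider an accepting record. We claim that $G_q(t,a,b,[i]_a,[i]_b)$ is provable from $\Pi$, the atoms $S_{u_l}(a,[l]_a)$ for $l<N$, and the atoms $S_{u'_l}(b,[l]_b)$ for $l<i$. This follows by induction on acceptance. If $i<N-1$ we use (\ref{eq:step}), with $j=j'$ the number of trailing ones of $i$. If $i=N-1$ we use (\ref{eq:turn}), and the induction hypothesis with $b,z$ in place of $a,b$. For the initial record the claim gives a proof of $\varphi_{M,n}$.

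Suppose now that $M$ does not accept. The states of our model are the nonaccepting records reachable from the initial one, each with domain $\{0,1,2\}$. We draw an edge from a state to each successor that is a state. The edge is labelled with the identity if $i<N-1$, and otherwise with
\[ \eta:\quad 0\mapsto0,\quad 1\mapsto0,\quad 2\mapsto1. \]
The arrows are the composites along paths, including empty paths.

For a tuple $\bar e$, let $\#_x\bar e$ be the number obtained by reading $x$ as the digit $1$ and other elements as $0$. At the state $(q,u,u')$:
\begin{itemize}
\item $S_\sigma(0,\bar e)$ is always true;
\item $S_\sigma(1,\bar e)$ is true iff $u$ has the letter $\sigma$ at place $\#_1\bar e$;
\item $S_\sigma(2,\bar e)$ is true iff $u'$ has the letter $\sigma$ at place $\#_2\bar e$.
\end{itemize}
Edges preserve these atoms, because $\#_1(\eta\bar e)=\#_2\bar e$. The \emph{target} of the state is the atom $G_q(0,1,2,[i]_1,[i]_2)$, with $0$ in place of $t$. A $G$-atom is false at $c$ iff some arrow $c\to d$ sends it to the target of $d$. True $G$-atoms are then preserved too, so we have a model.

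We check that $\Pi$ holds everywhere. Suppose the premise of a clause holds and its conclusion fails. By persistence we may assume that the conclusion is the target of the current state. Then $t,a,b$ denote $0,1,2$. In (\ref{eq:step}) we have $i<N-1$, and $\bar p^+,\bar r^+$ denote $[i+1]_1,[i+1]_2$. In (\ref{eq:turn}) we have $i=N-1$. In both cases the first conjunct says that $u_i=\sigma$, so the instruction applies. The record is not accepting, so its successor for some $(q',\sigma')\in J$ is a state. The edge to that state refutes the corresponding conjunct, with $z=2$ in (\ref{eq:turn}). This is a contradiction.

Finally, let $t,a,b$ denote $0,1,2$ at the initial record. The atoms $S_\sigma(t,t^n)$ hold. So does $\forall\bar y\,S_\square(a,\bar y)$, since a path from the initial record either keeps $u=\square^N$ or sends $1$ to $0$. The target is false, so $\varphi_{M,n}$ fails.\qed
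\end{proof}

\begin{theorem}\label{thm:complexity}
Deciding whether $\wid(\varphi)\leq k$, that is, whether Afrodite has a $k$-small strategy, is PSPACE-complete for $k=1$ and EXPSPACE-complete for $k=2$. It is 2-EXPTIME-complete for every fixed $k\geq3$, and also when $k$ is part of the input in binary.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Over a fixed pool of $k+1$ variables there are $2^{O(\mu_{k+1})}$ positions. Computing those from which $\Aut^k_\varphi$ accepts takes doubly exponential time, so Theorem~\ref{thm:automata} gives the general bound.

Let $k\leq2$, and consider an accepting run in which every subrun has least height. No branch contains two positions that are equal up to renaming. We may assume that a merge involving the newest variable removes that variable. Call any other merge a \emph{collapse}; collapses occur only for $k=2$. Between collapses, $V$ and $\Gamma$ only grow on the positions with at most $k$ variables. So there are at most $(\mu_k+k)\mu_k$ such positions in each stretch.

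Let $\Gamma^*$ be $\Gamma$ with all free variables identified. It only grows along the whole branch, so it takes at most $f+1$ values. The position just after a collapse is determined, up to renaming, by an earlier value of $\Gamma^*$, at most one further assumption, and the goal. Hence a branch has at most $(f+1)(\mu_2+1)\mu_2$ collapses.

The height of the run is thus polynomial in $\mu_k$. Alternating time is contained in polynomially larger space \cite{CKS}. Since $\mu_1=f$ and $\mu_2=f2^v$, we obtain PSPACE and EXPSPACE.

\emph{Lower bounds.} For $k\geq3$ we use Proposition~\ref{prop:machine}. Intuitionistic propositional provability is PSPACE-hard \cite{St}, and propositional countermodels need only one element. This settles $k=1$.

For $k=2$, let all computations of $M$ have fewer than $N^2/2$ steps. We use addresses of length $2n$, keep only the clauses (\ref{eq:step}) in $\Pi$, and take the sentence
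\[ \Pi\to\forall t\,a\,\big((\forall\bar y\,S_\square(a,t^n\bar y))\to G_{q_0}(t,a,a,[0]_a,[N]_a)\big). \]
A record after $i$ steps is now $(q,u)$, where $u$ lists all $N+i$ letters that have been in the queue. For reachable records $N+i<N^2-1$, so the addresses $i$ and $N+i$ can both be incremented. If such a record is accepting, the same induction, with $b=a$, proves $G_q(t,a,a,[i]_a,[N+i]_a)$ from $\Pi$ and the atoms $S_{u_l}(a,[l]_a)$.

If $M$ does not accept, we build the model with domain $\{0,1\}$ and identity edges. We make $S_\sigma(e,\bar e)$ true iff $u$ has $\sigma$ at place $\#_1\bar e$, and take the targets $G_q(0,1,1,[i]_1,[N+i]_1)$. The check of (\ref{eq:step}) is the same as before. The first $N$ letters of $u$ are always blank, so the sentence fails at the initial record.\qed
\end{proof}

\paragraph{Runs without merging.}
The count in \cite{Z} relies on positions being reducible to a few variables. We now take this as an explicit hypothesis and find the bound that it gives for $\Aut_\varphi$.

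\begin{theorem}\label{thm:unchanged}
Suppose $\Aut_\varphi$ has an accepting run in which every position is equivalent to one with at most $k$ variables. Then it has an accepting run with $|V|\leq\mu_k2^{\mu_k+1}$. There are sentences $\chi_n$, with $\mu_5=2^{O(n)}$, that satisfy this hypothesis for $k=5$ and whose accepting runs all reach $|V|\geq2^{2^n-1}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $F$ be the set of positions equivalent to one with at most $k$ variables. It has at most $K=\mu_k2^{\mu_k+1}$ equivalence classes. Let $F_j$ consist of the members of $F$ that have an accepting run with at most $j$ positions on each branch. By Lemma~\ref{lem:cut}, $F_j$ is a union of classes, so $F_j=F_{j+1}$ for some $j\leq K$. By induction from the leaves, all positions of the given run lie in $F_j$. Thus $P_0$ has a run with $|V|\leq j$.

\emph{The sentences.} Let $M$ be the following deterministic counter. In state $q_0$ it replaces $\square$ by $\$$ and enters $q_c$. In $q_c$ it replaces $1$ by $\square$ and stays, or replaces $\square$ by $1$ and enters $q_d$, or copies $\$$ and enters $q_f$. In $q_d$ it copies letters, and returns to $q_c$ on $\$$. There is no instruction for $q_f$, so no record is accepting.

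The model of Proposition~\ref{prop:machine} is then a single path. The \emph{round} of a state is the number of $\eta$-edges before it. The last state is the only one with $q_f$, and its round is $R=2^{N-1}$. Let $\theta=\forall\bar z\,G_{q_f}(\bar z)$ and $\chi_n=\theta\to\varphi_{M,n}$. Then $f$ is polynomial and $v$ is linear in $n$.

The proof built in Proposition~\ref{prop:machine}, closed by $\theta$ at the last record, is an accepting run for $\chi_n$. Until its initial hypotheses are assumed it has at most four variables. Later assumptions have the form $S_\sigma(x,[l]_x)$, and goals have at most three free variables. Keep $t$, the original $a$ and the variables of the goal, and send all other variables to $t$. As the atoms $S_\sigma(t,t^n)$ are assumptions, this maps the position to itself. So the hypothesis holds with $k=5$.

\emph{Lower bound.} We modify satisfaction in the model. The instances of quantified subformulas of $\theta$ are declared true, and $\chi_n$ gets the value of $\varphi_{M,n}$. All other instances keep their values. Persistence still holds and $P_0$ is refuted.

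Before round $R$, every rule with a refuted conclusion has a refuted premise. We only have to check rules whose principal formula was modified. The rules for $\chi_n$ are sound because $\theta$ is true. The rule $(\forall I)$ for a part of $\theta$ has a true conclusion. So does $(\forall E)$: all $G_{q_f}$-atoms are true before round $R$, because $2$ is not in the image of $\eta$. Every accepting run therefore has a branch along which we can follow refuting pairs until round $R$.

Next, at a noninitial state every instance is true when all its free variables denote $0$. The parts of $\Pi$ that contain a whole clause are true under all valuations. So are the modified parts of $\theta$. So are the formulas whose final conclusion is a $G_{q_0}$-atom, because $q_0$ is never entered again. Every other subformula is built with $\land,\to,\forall$ from atoms in which the first argument of $S_\sigma$, or the second argument of $G_q$, is a free variable. Such atoms are true when that variable denotes $0$, and arrows fix $0$.

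Along our branch the state changes only at $(\to I)$ and $(\forall I)$, and the old goal is still false at the new state. So some old variable has a nonzero value there. Since $\eta^2$ is constantly $0$, this variable was introduced in the new round or the preceding one. The current round thus exceeds the latest round in which a variable was introduced by at most one. Each new variable raises that latest round by at most one, and $x_0$ is introduced in round $0$. Hence the current round is at most $|V|$, and the branch reaches $|V|\geq R=2^{2^n-1}$.\qed
\end{proof}

\section{Conclusion}

Once variables may be identified, the number that Afrodite needs is exactly the width of a countermodel, and the automaton needs only one more. Finite Kripke models correspond to the special case in which classes of variables are never joined. Without identification, the size of countermodels gives no computable bound on eigenvariables. A bound on the positions of a run, up to equivalence, does give one, and it is exponential.

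Our converse for maximal variables uses generosity, which lets Eros attack the consequences of the assumptions. We do not know whether an ordinary strategy with boundedly many $\preceq$-maximal variables always yields a countermodel of finite width.

\begin{thebibliography}{99}
\bibitem{BP} Ben Yaacov, I., Poizat, B.: Fondements de la logique positive. J. Symb. Log. 72 (2007)
\bibitem{Bo} Boolos, G.: Trees and finite satisfiability: proof of a conjecture of Burgess. Notre Dame J. Formal Logic 25 (1984)
\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28 (1981)
\bibitem{Fi} Fitting, M.: Proof Methods for Modal and Intuitionistic Logics. Reidel (1983)
\bibitem{Gh} Ghilardi, S.: Presheaf semantics and independence results for some non-classical first-order logics. Arch. Math. Logic 29 (1989)
\bibitem{HN} Hell, P., Ne\v{s}et\v{r}il, J.: The core of a graph. Discrete Math. 109 (1992)
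\bibitem{Mi} Mints, G.E.: Solvability of the problem of deducibility in LJ for a class of formulas not containing negative occurrences of quantifiers. Proc. Steklov Inst. Math. 98 (1968)
\bibitem{NO} Ne\v{s}et\v{r}il, J., Ossona de Mendez, P.: Tree-depth, subgraph coloring and homomorphism bounds. European J. Combin. 27 (2006)
\bibitem{On} Ono, H.: On some intuitionistic modal logics. Publ. Res. Inst. Math. Sci. 13 (1977)
\bibitem{SUW} Schubert, A., Urzyczyn, P., Walukiewicz-Chrz\k{a}szcz, D.: How hard is positive quantification? ACM Trans. Comput. Log. 17 (2016)
\bibitem{SUZ} Schubert, A., Urzyczyn, P., Zdanowski, K.: On the Mints hierarchy in first-order intuitionistic logic. Log. Methods Comput. Sci. 12 (2016), arXiv:1610.02675
\bibitem{SU} S{\o}rensen, M.H., Urzyczyn, P.: Lectures on the Curry--Howard Isomorphism. Elsevier (2006)
\bibitem{St} Statman, R.: Intuitionistic propositional logic is polynomial-space complete. Theoret. Comput. Sci. 9 (1979)
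\bibitem{U} Urzyczyn, P.: Intuitionistic games: determinacy, completeness, and normalization. Studia Logica 104 (2016)
\bibitem{Z} Zielenkiewicz, M.: Small model property reflects in games and automata. arXiv:2111.02998 (2021)
\bibitem{ZS} Zielenkiewicz, M., Schubert, A.: Automata theory approach to predicate intuitionistic logic. arXiv:1608.05698 (2016)
\end{thebibliography}
\end{document}
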